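# Bandit Learning with $f$-Divergence Regularization in Constant Time per Round

Claude

*Autonomous unpublished manuscript*

**Abstract.** Follow-the-regularized-leader (FTRL) algorithms for $K$-armed bandits solve a normalization equation with $K$ terms in every round. This linear cost is shown to be avoidable. The first $T$ rounds of Tsallis-INF are implemented in total expected time $O(K+T)$, for all $K$ and $T$. Every arm is drawn exactly from the FTRL distribution, and the only error is a summable perturbation of the losses, so the adversarial and stochastic guarantees are retained. Constant amortized time is also obtained for arm-dependent mixtures of Shannon, Tsallis and log-barrier regularizers whose stability term is polynomially small. A simpler variant attains minimax-order regret for semi-bandits over $k$-subsets in amortized time $O(k\log K)$.

## I. Introduction

FTRL is a standard method for designing bandit algorithms. In each round, the learner samples from the distribution that minimizes the estimated cumulative loss plus a divergence from a reference measure. The relative entropy gives EXP3, whose regret is $O(\sqrt{KT\log K})$ [1]. Other $f$-divergences give stronger guarantees. The Tsallis entropy attains the minimax order $\sqrt{KT}$ [2] and extends to semi-bandits [3]. With a time-varying regularization factor it gives Tsallis-INF, which also has logarithmic regret in stochastic environments [4]. The log-barrier gives data-dependent bounds [5].

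These guarantees have a computational price. A round changes one loss estimate, but the new normalization constant is the root of an equation that involves all arms. Avoiding this step motivates a line of work on perturbed-leader algorithms [6], [7], in which the cost per round has been lowered from $O(K^2)$ to $O(K\log K)$ [8]. The bisection method of [9] is also at least linear in $K$. Sublinear costs are known when the normalization is explicit: constant time for EXP3 [10], and logarithmic time for quadratic regularizers [11], [12]. They are also known for stochastic semi-bandits [13]. Recomputing the distribution only every $d$ rounds amounts to delayed feedback, with regret of order $\sqrt{KT}+\sqrt{dT\log K}$ [14]. That bound has the minimax order only if the amortized cost $K/d$ is at least of order $\log K$. Two questions thus appear to have remained open: whether minimax-order regret is attainable in constant time per round, and whether Tsallis-INF itself can be run in time sublinear in $K$.

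Both questions are answered here in the affirmative. The normalization constant moves by at most one unit per round in expectation, although the loss estimates are unbounded. Each arm therefore needs attention only at a rate proportional to its sensitivity to that constant. The sum of these sensitivities is the stability term of the regret bound, which is small whenever that bound is useful. Theorem 2 turns this observation into a simple algorithm. Theorem 3 gives an implementation with exact sampling, and Theorem 4 applies it to Tsallis-INF at every horizon.

The proofs use two devices from Daunas, Esnaola and Perlaza [15]: the scalar dual problem of $f$-divergence regularization, and implicit differentiation of the normalization function. Summarizing nearby points by their moments comes from the fast multipole method [16], and scheduled expiry of stored values from kinetic data structures [17]. Taylor expansions were used in [18] to maintain exponential weights.

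## II. Preliminaries

Running times refer to a random-access machine on which real arithmetic, comparisons, the floor, elementary functions and uniform random variates have unit cost. A dictionary with integer keys is accessed in constant expected time, as with hashing. The derivative of a regularizer and its inverse are evaluated in unit time, and $m$ Taylor coefficients of the inverse in time $m^{O(1)}$. For Tsallis-INF these are explicit formulas.

**Lemma 1** ([19], [20])**.** *After preprocessing in time $O(K)$, a list of $K$ nonnegative integer weights of size $O(K)$ supports two operations in constant amortized expected time: changing a weight, and drawing an index with probability proportional to its weight.*

A *calendar* is a circular array of $K+1$ doubly linked lists. It allows an item to be scheduled for any of the next $K$ steps, or cancelled, in constant time. The items due at a step are retrieved in constant time each.

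## III. The Learning Problem

Let $1\le k\le K/2$. In round $t$, an adversary that may use the past and its own randomness fixes $\ell_t\in[0,1]^K$. The learner selects a set $\mathcal A_t$ of $k$ arms and observes their losses. The pseudo-regret against a vector $v$ is

$$R_T(v)=\mathbb E\sum_{t=1}^T\Big(\sum_{i\in\mathcal A_t}\ell_{t,i}-\langle v,\ell_t\rangle\Big),\tag{1}$$

and $R_T$ denotes its maximum over the indicator vectors of $k$-sets. The bandit problem is the case $k=1$, in which the selected arm is denoted by $A_t$.

The regularizer is $\Psi(p)=\sum_i f_i(p_i)$. Each $f_i:(0,\infty)\to\mathbb R$ is twice continuously differentiable, with $\ddot f_i>0$ and $\dot f_i(0^+)=-\infty$. The choice $f_i(x)=\lambda Q_if(x/Q_i)$ gives $\lambda$ times the $f$-divergence from a reference distribution $Q$. Let $g_i=\dot f_i^{-1}$, extended by $+\infty$ to the right of the range of $\dot f_i$. The *sensitivity* and the *stability coefficient* are

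$$s_i(x)=\frac1{x\ddot f_i(x)},\qquad S_k=\sup\Big\{\sum_i s_i(x_i):x\in(0,2]^K,\ \sum_i x_i\le2k\Big\}.\tag{2}$$

The number $s_i(x)$ is the derivative of $\log g_i$ at $\dot f_i(x)$. The usual worst-case regret bound for FTRL is $\Psi(v)-\min\Psi+S_kT/2$.

Two assumptions are considered:

- **(a)** Each $g_i$ is convex.
- **(b)** There is a $c\in(0,1]$ such that, for all $i$ and $x\in(0,2]$, the function $g_i$ extends holomorphically to the open disc with center $\dot f_i(x)$ and radius $c/s_i(x)$, with modulus at most $2x$.

A regularizer is a *power mixture* if each $\ddot f_i$ is a finite positive combination of functions $x^{\alpha-2}$ with $\alpha\in[0,1]$. This includes the log-barrier, the Tsallis and Shannon entropies, and their sums, with coefficients that may depend on the arm.

**Lemma 2.** *Power mixtures satisfy (a), and (b) with $c=1/12$.*

*Proof.* Since $\dot f_i$ is increasing and concave, its inverse is convex. For complex $|z|\le1/8$, let
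$$\varphi(z)=s_i(x)\big(\dot f_i(x(1+z))-\dot f_i(x)\big).$$
Its derivative is a convex combination of the functions $(1+z)^{\alpha-2}$, so $|\dot\varphi(z)-1|\le(7/8)^{-2}-1<1/3$. For $|w|\le1/12$, the map $z\mapsto w+z-\varphi(z)$ is therefore a contraction of the disc $|z|\le1/8$ into itself. Its fixed point $z(w)$ is a uniform limit of holomorphic iterates, and is real for real $w$. The required extension is $g_i(\dot f_i(x)+w/s_i(x))=x(1+z(w))$. ∎

For $k=1$, given *scores* $L\in\mathbb R^K$ and a parameter $\mu\in[1,2]$, FTRL minimizes

$$\langle p,L\rangle+\mu\Psi(p/\mu)\tag{3}$$

over the probability simplex. For Tsallis and log-barrier regularizers, changing $\mu$ is the same as changing the regularization factor.

**Definition 1** (Normalization function)**.** Let $F_L(b)=\sum_i g_i(b-L_i)$. The value $N(L,\mu)$ is the unique solution $b$ of $F_L(b)=1/\mu$.

By the first-order conditions, the minimizer of (3) is

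$$p_i=\mu\,g_i\big(N(L,\mu)-L_i\big).\tag{4}$$

Given a schedule $1\le\mu_1\le\mu_2\le\dots\le2$, FTRL draws $A_t$ from the distribution $p_t$ in (4) for $(L_t,\mu_t)$. It then adds $\ell_{t,A_t}/p_{t,A_t}$ to the score of $A_t$. Tsallis-INF starts from $L_1=0$ and uses the regularizer $-2\sum_i\sqrt{tp_i}$ in round $t$, so that

$$p_{t,i}=\frac{t}{(L_{t,i}-\beta_t)^2},\tag{5}$$

where $\beta_t<\min_iL_{t,i}$ normalizes $p_t$.

**Theorem 1** ([4, Theorem 1])**.** *Tsallis-INF satisfies $R_T\le4\sqrt{KT}+1$ against every adversary. Suppose also that $T\ge2$ and $R_T\ge\mathbb E\sum_t\Delta_{A_t}-C$, for some $C\ge0$ and some $\Delta\in[0,1]^K$ with exactly one zero entry. Then $R_T=O(\Gamma+\sqrt{C\Gamma})$, where $\Gamma=\sum_{i:\Delta_i>0}(\log T)/\Delta_i$.*

Stochastic bandits with a unique best arm satisfy the second condition with $C=0$.

## IV. Lazy Normalization

This section gives an algorithm that needs only Assumption (a) and keeps the usual regret bound up to a constant factor.

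Let $\mathcal P_k=\{p\in(0,1]^K:\sum_ip_i=k\}$, $\bar g_i=\min\{1,g_i\}$ and $\bar F_L(b)=\sum_i\bar g_i(b-L_i)$. The minimizer of $\langle p,L\rangle+\Psi(p)$ over $\mathcal P_k$ is $p_i=\bar g_i(\beta-L_i)$, where $\beta$ is the unique root of $\bar F_L(\beta)=k$. The algorithm keeps a pointer $b$ above this root, together with stored weights $w_i$ and their sum $W$. Its tolerance is $\kappa=S_k/k$.

> **Algorithm 1.**
>
> *Refresh of arm $i$:* Set $w_i\leftarrow\bar g_i(b-L_i)$ and update $W$. Reschedule $i$ for the first step at which $\bar g_i(b-L_i)\ge e^\kappa w_i$, or for the $K$-th step from now if that is sooner.
>
> *Initialization:* Set $L=0$, let $b$ be the root of $\bar F_0(b)=k$, and refresh all arms.
>
> *Each round:*
> 1. While $W<k$, make a *step*: set $b\leftarrow b+1$ and refresh the arms that are due.
> 2. Play a random $k$-set with marginals $q_i=kw_i/W$.
> 3. For each played arm $i$, add $\ell_{t,i}/q_i$ to $L_i$ and refresh $i$.

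The due date of an arm is computed from $\dot f_i(e^\kappa w_i)$. If all $f_i$ equal $f$, the initial root is $\dot f(k/K)$.

**Theorem 2.** *Under Assumption (a), let $\kappa\le1/10$ and $B=\max_i\dot f_i(1)-\min_i\dot f_i(k/K)$. For all $v\in\mathcal P_k$, Algorithm 1 satisfies*

$$R_T(v)\le\Psi(v)-\min_{\mathcal P_k}\Psi+4S_kT.\tag{6}$$

*Given the initial root, its expected running time is $O(K+T+B)$ if $k=1$, and $O(K+k(T+B)\log K)$ for every $k$.*

*Proof.* After the refreshes prompted by a step or a score update,

$$w_i\le\bar g_i(b-L_i)\le e^\kappa w_i,\qquad\bar F_L(b)\le e^{2\kappa}k.\tag{7}$$

The first two inequalities hold by construction. For the third, observe that while $\bar F_L\le2k$, the right derivatives in $b$ of both $\bar F_L$ and $\sum_i\log\bar g_i(b-L_i)$ are at most $S_k=\kappa k$. A step starts from $\bar F_L\le e^\kappa W<e^\kappa k$, so it ends with $\bar F_L\le(e^\kappa+\kappa)k\le e^{2\kappa}k$. Score updates can only decrease $\bar F_L$.

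In line 2, $\bar F_L(b)\ge W\ge k$, and thus $b\ge\beta$. By (7),

$$e^{-3\kappa}p_i\le q_i\le1.\tag{8}$$

To bound the regret, let $\phi_i(u)=\max_{0<x\le1}(ux-f_i(x))$, whose derivative is $\bar g_i$. The regularized problem has a scalar dual, as in [15]:

$$\Phi(L):=\min_{p\in\mathcal P_k}\{\langle p,L\rangle+\Psi(p)\}=\max_{y\in\mathbb R}\Big\{ky-\sum_i\phi_i(y-L_i)\Big\}.\tag{9}$$

Indeed, every $y$ gives a lower bound by the definition of $\phi_i$, with equality at $y=\beta$. For $z\ge0$, evaluating the dual of $\Phi(L+z)$ at the old root $\beta$ gives

$$\Phi(L+z)-\Phi(L)\ge\sum_i\int_0^{z_i}\bar g_i(\beta-L_i-u)\,du\ge\langle p,z\rangle-\sum_i\frac{z_i^2}{2\ddot f_i(p_i)}.$$

The last inequality uses $\bar g_i(\beta-L_i-u)\ge g_i(\dot f_i(p_i)-u)\ge p_i-u/\ddot f_i(p_i)$, which follows from (a).

Take for $z$ the score increment of round $t$. Its conditional mean is $\ell_t$, and $\mathbb Ez_i^2\le1/q_i\le e^{3\kappa}/p_i$ conditionally. The quadratic term thus has expectation at most $e^{3\kappa}S_k/2\le S_k$. Summing over the rounds and using $\Phi(L)\le\langle v,L\rangle+\Psi(v)$ yields
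$$\mathbb E\sum_t\langle p_t-v,\ell_t\rangle\le\Psi(v)-\min_{\mathcal P_k}\Psi+S_kT.$$
By (8), $\langle q_t-p_t,\ell_t\rangle\le\sum_i(p_{t,i}-q_{t,i})_+\le3\kappa k=3S_k$. This proves (6).

It remains to bound the running time. Initially $b\ge\min_i\dot f_i(k/K)$. At the end $\bar F_L(b)<2K/3$, so more than $K/3$ arms satisfy $b<L_i+\dot f_i(1)$. Hence $b\le\max_i\dot f_i(1)+(3/K)\sum_iL_i$. Since $\mathbb EL_i\le T$, the expected number of steps is at most $B+3T$.

A step raises $\sum_i\log\bar g_i(b-L_i)$ by at most $\kappa k$. A scheduled refresh of an arm requires that its term has grown by $\kappa$, or that $K$ steps have passed, since its last refresh. The number of scheduled refreshes is therefore at most $k+1$ times the number of steps. Line 3 adds $k$ refreshes per round.

For $k=1$, apply Lemma 1 to the weights $\lceil Kw_i\rceil$ and accept the proposed arm with probability $Kw_i/\lceil Kw_i\rceil$. A trial succeeds with probability at least $W/(W+1)\ge1/2$. For general $k$, use systematic sampling [21]. Place intervals of lengths $q_i\le1$ end to end, and select those containing $U,U+1,\dots,U+k-1$, with $U$ uniform on $[0,1)$. A binary tree of partial sums of $w$ supports each search and each refresh in time $O(\log K)$. ∎

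**Corollary 1.** *Let $T\ge200K/k$ and $f_i(x)=-4\sqrt{Tx}$. Then Algorithm 1 has $R_T\le10\sqrt{kKT}$. Its amortized expected time per round is $O(1)$ if $k=1$, and $O(k\log K)$ in general.*

*Proof.* Here $s_i(x)=\sqrt{x/T}$, so $S_k=\sqrt{2kK/T}$ and $\kappa\le1/10$. Moreover, $B\le2\sqrt{TK/k}\le T$ and $\Psi(v)-\min\Psi\le4\sqrt{kKT}$. The bound (6) extends to indicator vectors by continuity. ∎

For smaller $T$, every policy has $R_T\le kT\le15\sqrt{kKT}$. The order $\sqrt{kKT}$ is minimax optimal [1], [22].

## V. Tracking the Normalization Function

### A. Properties and Main Results

Algorithm 1 changes the sampling distribution, so each refined guarantee of FTRL would need a new proof. This section reproduces FTRL itself, for $k=1$.

A number $b$ is *admissible* for $L$ if $1/4\le F_L(b)\le2$. Define

$$D=\sup\Big\{\Big(\sum_i\frac1{\ddot f_i(x_i)}\Big)^{-1}:x\in(0,\infty)^K,\ \frac14\le\sum_ix_i\le2\Big\}.\tag{10}$$

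Then $\dot F_L\ge1/D$ on the interval of admissible points.

**Lemma 3.** *Under Assumption (a), let $A$ be drawn from the distribution $p$ in (4). Let $L'$ be obtained by adding to $L_A$ a number in $[0,1/p_A]$, and let $\mu\le\mu'\le2$. Then*

$$\mathbb E\,|N(L',\mu')-N(L,\mu)|\le1+D(\mu'-\mu).\tag{11}$$

*Proof.* Differentiate $F_L(N)=1/\mu$ implicitly, as is done for the regularization factor in [15]. This gives $|\partial N/\partial\mu|\le D$ and
$$\frac{\partial N}{\partial L_i}=\pi_i:=\frac{1/\ddot f_i(p_i/\mu)}{\sum_j1/\ddot f_j(p_j/\mu)}.$$
The hypograph of $N(\cdot,\mu)$ is $\{(L,b):F_L(b)\le1/\mu\}$, which is convex by (a). Hence $N(\cdot,\mu)$ is concave and increasing, and $0\le N(L',\mu)-N(L,\mu)\le\pi_A/p_A$. The last ratio has expectation $\sum_i\pi_i=1$. ∎

The arms are divided into *groups* in one of two ways. In the first, each arm is its own group, and the *width* is $\omega=0$. The second is available when all $f_i$ are equal: for a width $\omega>0$, the groups are the nonempty sets $\{i:\lfloor L_i/\omega\rfloor=j\}$, with $j\in\mathbb Z$.

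**Definition 2** (Load bound)**.** A number $\sigma$ is a *load bound* if, for every score vector $L$ that can occur and every admissible $b$, the numbers $x_i=g_i(b-L_i)$ satisfy

$$\sum_{\text{groups }G}\ \max_{i\in G}s_i(x_i)\le\sigma,\qquad\omega\max_is_i(x_i)\le\sigma.\tag{12}$$

For single-arm groups, the stability coefficient $S_1$ is a load bound.

**Theorem 3.** *Under Assumptions (a) and (b), let $\sigma$ be a load bound with $\delta:=10\sigma/c^2\le1/10$. Let $0<\epsilon\le1/K$, and let $m\ge2$ be an integer with $\xi:=\delta^m\le\epsilon/(1+D)$. Given a number within distance one of $N(L_1,\mu_1)$, Algorithm 2 below plays $T$ rounds with memory $O(mK)$ in expected time*
$$m^{O(1)}\big(K+T+D(\mu_{T+1}-\mu_1)\big).$$
*Against any adversary, its arms and scores are exactly those of FTRL against an adversary whose losses satisfy*

$$(1-\epsilon)\ell_{t,i}\le\ell'_{t,i}\le\ell_{t,i}.\tag{13}$$

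The pseudo-regrets under $\ell$ and $\ell'$ differ by at most $\epsilon T$. Any regret bound for FTRL against adaptive adversaries can therefore be applied to $\ell'$ and transferred to $\ell$.

**Corollary 2.** *Fix $\gamma>0$ and let $T$ be large enough in terms of $\gamma$. Consider a power mixture with $S_1\le T^{-\gamma}$, and let $\mu_t=1$ and $\epsilon\le1/K$. If $1/\epsilon$ and $\Lambda=\max_i\ddot f_i(1)$ are at most $T^{1/\gamma}$, then (13) is achieved in total expected time $O_\gamma(T+K\log T)$.*

*Proof.* For $x\le1$, $\ddot f_i(x)\le\Lambda/x^2$. Every vector in (10) has a coordinate of at least $1/(4K)$, so $D\le16K^2\Lambda$. Thus $m=O_\gamma(1)$ suffices with single-arm groups. The initial root lies between $\min_i(L_i+\dot f_i(1/K))$ and $\min_i(L_i+\dot f_i(1))$. This interval has length at most $K\Lambda$, so bisection costs $O_\gamma(K\log T)$. ∎

The usual minimax tunings give $S_1$ of order $\sqrt{K/T}$, up to logarithms. Corollary 2 then gives constant amortized time whenever $T\ge K^{1+\gamma'}$ for a fixed $\gamma'>0$. For Tsallis-INF, groups of positive width remove this restriction.

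**Theorem 4.** *Fix $\nu\ge2$. There is an implementation of Tsallis-INF that uses $O(K)$ memory, does not know the horizon, and plays the first $T$ rounds in expected time $O(K+T)$, for all $K\ge2$ and $T\ge1$. It satisfies (13) with $\epsilon=(K+t)^{-\nu}$ in round $t$. In particular, $R_T\le4\sqrt{KT}+2$, and the bound $O(\Gamma+\sqrt{C\Gamma})$ of Theorem 1 holds under the same condition.*

### B. Proof of Theorem 3

Each group stores an array of its members and the power sums $\sum_{i\in G}L_i^j$ for $j\le m$. Groups are located through a dictionary, so moving an arm between groups takes expected time $O(m)$. The algorithm also stores a pointer $b$, a polynomial $P=\sum_GP_G$ and a slope $H=\sum_G|G|h_G$.

> **Algorithm 2.**
>
> *Refresh of group $G$:* For its first member $i$, set
> $$u_G=b-L_i,\quad x_G=g_i(u_G),\quad h_G=\dot g_i(u_G),\quad s_G=h_G/x_G.$$
> Let $\mathsf T_G$ be the Taylor polynomial of degree $m$ of $g_i$ at $u_G$. Set $P_G(y)=\sum_{j\in G}\mathsf T_G(y-L_j)$ and $n_G=\lceil3K|G|x_G\rceil$, and update $P$ and $H$. Reschedule $G$ to be due in $\tau_G=\min\{K,\lfloor\sigma/s_G\rfloor\}$ steps.
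>
> *Tracking:* While $\tilde e=1/\mu-P(b)$ satisfies $|\tilde e|>\xi$, make a *step*
> $$b\leftarrow b+\operatorname{sign}(\tilde e)\min\Big\{1,\frac{|\tilde e|-\xi/8}{(1+\delta)H}\Big\},$$
> and refresh the groups that are due.
>
> *Initialization:* Set $b$ to the given number, refresh all groups, and track.
>
> *Round $t$:* Write $\bar p_i=(1+\epsilon/2)\mu g_i(b-L_i)$, evaluated only when needed.
> 1. Draw $G$ with probability proportional to $n_G$, then $i$ uniformly from $G$, then $U$ uniformly from $(0,n_G/(K|G|))$. Repeat until $U\le p_i$, which is decided by the test in the third part below. Play $A_t=i$.
> 2. Add $\ell_{t,i}/\bar p_i$ to $L_i$. Refresh the old and new groups of $i$, deleting the old one if it is empty.
> 3. Set $\mu=\mu_{t+1}$ and track.

The polynomial $P_G$ is obtained from the power sums by the binomial formula. A refresh therefore costs $m^{O(1)}$, whatever the size of $G$.

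The argument has four parts, which concern the approximation, the tracking loop, the sampling and the cost. Throughout, $\sigma\le1/100$ and $\xi\le1/100$.

*First part.* Suppose that the pointer has been admissible up to the present moment. The second part shows that this persists. At each refresh, (12) gives $s_G\le\sigma$ and $\omega\le\sigma/s_G$. In particular, $\tau_G\ge1$.

Since the last refresh of $G$, at most $\tau_G-1$ steps have been made, each of length at most one. For $i\in G$ and $|y-b|\le1$, it follows that
$$|y-L_i-u_G|\le\tau_G+\omega\le\frac{2\sigma}{s_G}=r\rho_G,\qquad\rho_G:=\frac c{s_G},\quad r:=\frac{c\delta}5\le\frac1{50}.$$
By (b) and Cauchy's estimate, the Taylor coefficient of order $j$ at $u_G$ has modulus at most $2x_G\rho_G^{-j}$. Using $x_G/\rho_G=h_G/c$ and summing the series gives

$$\begin{aligned}
|g_i(y-L_i)-x_G|&\le\frac{2r}{1-r}\,x_G\le\frac\delta2\,x_G,\\
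|\dot g_i(y-L_i)-h_G|&\le\frac{2h_G}c\big((1-r)^{-2}-1\big)\le\delta h_G,\\
|g_i(y-L_i)-\mathsf T_G(y-L_i)|&\le\frac{2r^{m+1}}{1-r}\,x_G\le\frac{\delta^{m+1}}2\,x_G.
\end{aligned}\tag{14}$$

The first line implies $\sum_G|G|x_G\le F_L(b)/0.95<2.11$. Summing the other two lines over the arms yields

$$|P(b)-F_L(b)|\le\xi/8,\qquad|\dot F_L(y)-H|\le\delta H\quad\text{for }|y-b|\le1.\tag{15}$$

*Second part.* Write $N=N(L,\mu)$ and $e=1/\mu-F_L(b)$. When a step is made, $e$ and $\tilde e$ have the same sign by (15). The step changes $F_L$ by at most $|\tilde e|-\xi/8\le|e|$. The pointer therefore moves toward $N$ without passing it, and remains admissible. The number of steps of length one is at most the initial distance $|b-N|$.

A shorter step reduces $|e|$ by at least
$$\frac{1-\delta}{1+\delta}\big(|\tilde e|-\xi/8\big)\ge(1-2\delta)\big(|e|-\xi/4\big).$$
It leaves a residual of at most $2\delta|e|+\xi/4$. Initially $|e|\le2$, and no step increases $|e|$. After $2m$ short steps,
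$$|e|\le2(2\delta)^{2m}+\tfrac5{16}\xi\le\big(2(0.4)^m+\tfrac5{16}\big)\xi<\tfrac78\xi,$$
so the loop has stopped. It thus makes at most $|b-N|+2m$ steps, with $b$ taken at its start.

When the loop stops, $|e|\le9\xi/8$. By (10), $|b-N|\le9D\xi/8\le9\epsilon/8\le1$. Between $b$ and $N$, the derivative of $\log g_i(\cdot-L_i)$ is at most $\sigma$. Consequently $|\log(\mu g_i(b-L_i)/p_i)|\le\epsilon/80$, which implies

$$(1-\epsilon)\bar p_i\le p_i\le\bar p_i\quad\text{for all }i.\tag{16}$$

It remains to check admissibility when a loop starts. On admissible points, $(\log F_L)'\le\sigma$, so the initial pointer is admissible. In line 2, the score of arm $i$ increases by at most $1/\bar p_i\le1/x_i$, where $x_i=g_i(b-L_i)$. By convexity, $F_L(b)$ decreases by at most $\dot g_i(b-L_i)/x_i=s_i(x_i)\le\sigma$. Before this update it was within $9\xi/8$ of $1/\mu\in[1/2,1]$. Afterwards it lies in $[0.47,1.02]$, as required.

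*Third part.* By (14), $\bar p_i\le3x_G\le n_G/(K|G|)$ for $i\in G$, and $Z:=\sum_Gn_G\le8K$. A trial in line 1 proposes and accepts arm $i$ with probability $Kp_i/Z$. Hence $A_t$ has exactly the law $p$, and the expected number of trials is $Z/K\le8$.

The event $U\le p_i$ is decided by the classical squeeze method [23]. In view of (16), the trial is accepted if $U\le(1-\epsilon)\bar p_i$ and rejected if $U>\bar p_i$. Otherwise the algorithm uses the equivalence

$$U\le p_i\iff F_L\big(L_i+\dot f_i(U/\mu)\big)\le1/\mu,\tag{17}$$

which follows from (4) and monotonicity. This test takes time $O(K)$ and does not require the value of $N$. It is used with probability $K\epsilon\sum_i\bar p_i/Z$ in each trial. By Wald's identity, its expected number of uses in a round is $\epsilon\sum_i\bar p_i\le\epsilon/(1-\epsilon)\le2/K$. With Lemma 1, line 1 takes constant amortized expected time.

Now set $\ell'_{t,i}=\ell_{t,i}\,p_{t,i}/\bar p_{t,i}$. This vector is determined before $A_t$ is drawn, so it defines an adversary. It satisfies (13) by (16). The score increment $\ell_{t,A_t}/\bar p_{t,A_t}$ equals $\ell'_{t,A_t}/p_{t,A_t}$. The algorithm is therefore FTRL against $\ell'$.

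*Fourth part.* At each step, charge $1/\tau_G$ to every group $G$. A group has accumulated a charge of one by the time it is due. By (14), $s_G\le2s_i(g_i(b-L_i))$ for every $i\in G$. The total charge of a step is thus at most
$$\sum_G\Big(\frac1K+\frac{2s_G}\sigma\Big)\le5,$$
by (12). Line 2 adds at most two refreshes per round.

By the second part, round $t$ makes at most
$$|N(L_{t+1},\mu_{t+1})-N(L_t,\mu_t)|+1+2m$$
steps. Lemma 3 applies because $A_t$ has law $p_t$ and the score increment is at most $1/p_{t,A_t}$. The expected total number of steps is therefore $O(mT+D(\mu_{T+1}-\mu_1))$. Each step and each refresh costs $m^{O(1)}$, and the initialization costs $m^{O(1)}K$. ∎

### C. Proof of Theorem 4

Divide time into phases $t_0\le t<2t_0$, with $t_0=1,2,4,\dots$. Within a phase, (5) is FTRL with
$$f_i(x)=-2\sqrt{t_0x},\qquad g_i(u)=t_0/u^2\quad(u<0),\qquad\mu_t=t/t_0.$$
Let $M=\max\{K,t_0\}$ and use groups of width $\omega=M^{1/4}$.

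For an admissible $b$, let $y_i=L_i-b$. Then $x_i=t_0/y_i^2$ and $s_i(x_i)=2/y_i$. It holds that $y_i\ge\sqrt M/3$ for every $i$, as two cases show.

- If $t_0>K/4$, then $x_i\le2$ gives $y_i^2\ge t_0/2\ge M/8$.
- If $t_0\le K/4$, more than $K/2$ arms still have the minimal score zero. Thus $\max_ix_i\le4/K$ and $y_i^2\ge K/4=M/4$.

Order the groups by increasing score. Members of the $j$-th group, for $j\ge3$, have $y_i\ge(j-2)\omega$. Therefore
$$\sum_G\max_{i\in G}\frac2{y_i}\le\frac{12}{\sqrt M}+\frac{2(1+\ln K)}{M^{1/4}},\qquad\omega\max_i\frac2{y_i}\le\frac6{M^{1/4}}.$$
There is an absolute constant $M_0$ such that, for $M\ge M_0$, the number $\sigma=M^{-1/8}$ is a load bound and $\delta=1440\sigma\le M^{-1/9}\le1/10$.

By convexity of $x^{3/2}$, every vector in (10) satisfies
$$\sum_i\frac1{\ddot f_i(x_i)}=\frac2{\sqrt{t_0}}\sum_ix_i^{3/2}\ge\frac1{4\sqrt{Kt_0}}.$$
Hence $D\le4\sqrt{Kt_0}\le4M$. Take $\epsilon=(3M)^{-\nu}$, which is at most $(K+t)^{-\nu}$ throughout the phase. Theorem 3 then applies with an integer $m$ that depends only on $\nu$.

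The first root is $-\sqrt K$. The last tracking loop of a phase uses $\mu=2$, so it leaves the pointer within distance one of the first root of the next phase. For $1<t_0\le K$, the width is the same as in the preceding phase. The data structures are then kept, and only the at most $t_0$ existing groups are refreshed. For $t_0>K$, a full initialization costs $O(t_0)$. Phases with $M<M_0$ involve a bounded number of arms and rounds. They are run in bounded expected time, using bisection for (16) and uniform proposals with the test (17).

The expected time up to round $T$ is consequently of order
$$K+\sum_{t_0\le T}\big(t_0+\sqrt{Kt_0}\big)=O\big(K+T+\sqrt{KT}\big)=O(K+T).$$

Finally, let $R'_T$ be the pseudo-regret under $\ell'$. Then $|R_T-R'_T|\le\sum_{t\ge1}(K+t)^{-2}\le1$. Theorem 1 gives $R'_T\le4\sqrt{KT}+1$. If $\ell$ satisfies the second condition of Theorem 1 with $C$, then $\ell'$ satisfies it with $C+1$. Both regret bounds follow. ∎

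### D. Discussion of Results

Any learner spends time $\Omega(T)$ in producing its actions, so Theorem 4 is optimal up to a constant factor for $T\ge K$. It improves on the cost of the implementations in [4], [8], [9] by a factor of at least order $K$.

The unit speed in Lemma 3 is specific to importance weighting. The normalization constant is known to be 1-Lipschitz in the supremum norm of the losses [24, Lemma 5]. That property alone bounds its expected displacement by $\mathbb E[1/p_A]=K$, which gives no saving. The improvement to one arises because the partial derivatives of $N$ sum to one.

The time bounds are amortized and hold in expectation, in the unit-cost model of Section II. Bit complexity is not analyzed. Algorithm 1 has small constants, whereas those of Theorems 3 and 4 are large and have not been optimized. Theorem 4 concerns the importance-weighted version of Tsallis-INF, not the reduced-variance version. For a general power mixture, changing the coefficients requires a restart. In the setting of Corollary 2, one restart every $K\log T$ rounds keeps the amortized time constant.

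## VI. Conclusions

The implicit normalization in FTRL does not force a cost that grows with the number of arms. The normalization function moves slowly in expectation, and the stability term of the regret bound also bounds the work needed to follow it. These two facts give minimax-order regret in constant amortized time for bandits, and in time $O(k\log K)$ for semi-bandits over $k$-subsets. Combined with local polynomial approximation, they allow Tsallis-INF to be run with exact sampling in total expected time $O(K+T)$.
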